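# SHARP PARAMETER CONDITIONS FOR PARALLEL HYBRID METHODS FOR EQUILIBRIUM PROBLEMS, VARIATIONAL INEQUALITIES AND NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu's parallel hybrid method is known to converge strongly when $\limsup\alpha_n<1$, $\inf r_n>0$ and $\lambda\in(0,2\alpha)$. We replace these requirements by the divergence of one series, which for $\lambda<2\alpha$ is $\sum\min\{1-\alpha_n,r_n\}^2$, and we include the endpoint $\lambda=2\alpha$. For parameters of bounded variation the new condition is necessary as well as sufficient. We also obtain a residual estimate of the best possible order for the method. Finally, we prove that the Nakajo–Takahashi method converges strongly under the optimal condition $\sum(1-\alpha_n)=\infty$, and derive a parallel algorithm for the full problem that needs only this condition.

*Keywords:* hybrid method, control condition, equilibrium problem, variational inequality, parallel computation.

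## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. With an operator $A:C\to H$, a bifunction $f:C\times C\to\mathbb R$ and a mapping $S:C\to C$ we associate the sets

$$VI(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$

$$EP(f)=\{x\in C:f(x,y)\ge0\ \ \forall y\in C\},\qquad F(S)=\{x\in C:Sx=x\}.$$

Hybrid methods, which originate with Haugazeau [9] (see also [4, 16]), approximate points of such sets in norm. For a nonexpansive self-mapping $T$ of a closed convex set $X\subset H$, Nakajo and Takahashi [13] considered the scheme

$$
\begin{cases}
x_0\in X,\quad y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_n=\{v\in X:\|v-y_n\|\le\|v-x_n\|\},\\
Q_n=\{v\in H:\langle x_0-x_n,x_n-v\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}\tag{1.1}
$$

They showed that $x_n\to P_{F(T)}x_0$ if $F(T)\ne\emptyset$ and $0\le\alpha_n\le a<1$.

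Anh and Chung [1] handled finitely many mappings by evaluating them in parallel and keeping the output farthest from $x_n$. Hieu [11] applied this rule to the set

$$F=\bigcap_{l=1}^KEP(f_l)\ \cap\ \bigcap_{k=1}^MVI(A_k,C)\ \cap\ \bigcap_{i=1}^NF(S_i).$$

His method is

$$
\begin{cases}
z_n^l=T_{r_n}^{f_l}x_n,&l=1,\dots,K,\\
u_n^k=P_C(\bar z_n-\lambda A_k\bar z_n),&k=1,\dots,M,\\
y_n^i=\alpha_n\bar u_n+(1-\alpha_n)S_i\bar u_n,&i=1,\dots,N,\\
C_n=\{v\in H:\|v-\bar y_n\|\le\|v-\bar z_n\|\le\|v-x_n\|\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}\tag{1.2}
$$

Here $x_0\in H$, $\alpha_n\in[0,1]$, $r_n>0$, $T_r^f$ is the resolvent of $f$, and $Q_n$ is as in (1.1). Each of $\bar z_n,\bar u_n,\bar y_n$ is a member of the corresponding list that is farthest from $x_n$. We use (1.2) for all $n\ge0$. The initialization $C_0=Q_0=C$ in [11] gives $x_1=P_Cx_0$ and only removes the index $n=0$ from our estimates.

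**Theorem 1.1** ([11, Theorem 3.1]). *Suppose that the $f_l$ satisfy (A1)–(A4) below, the $A_k$ are $\alpha$-inverse strongly monotone, the $S_i$ are nonexpansive, and $F\neq\emptyset$. If*

$$\lambda\in(0,2\alpha),\qquad\limsup_{n\to\infty}\alpha_n<1,\qquad\inf_n r_n>0,\tag{1.3}$$

*then the iterates of (1.2) converge strongly to $P_Fx_0$.*

Related work extends parallel methods to Banach spaces [2], pseudomonotone bifunctions [12] and quasinonexpansive mappings [3]. Restrictions of the type (1.3) remain in [2] and in the variants of (1.1) collected in [10]. For weakly convergent methods, by contrast, divergent series conditions are classical. These are $\sum r_n^2=\infty$ for the proximal point method [5] and $\sum\alpha_n(1-\alpha_n)=\infty$ for Mann's iteration [15]. We know of no earlier necessary and sufficient condition for (1.1) or (1.2). The closest quantitative work is that of Pang [14], who proved rates for Haugazeau's method under an error bound and gave a slow example with two half-planes.

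The present paper determines how far (1.3) can be relaxed. Put

$$t_n=1-\alpha_n,\qquad\beta=\frac{\lambda}{2\alpha},\qquad m_n=\min\{r_n,\ t_n,\ 1-\beta t_n\}.\tag{1.4}$$

We prove the following.

1. For $\lambda\in(0,2\alpha]$, the unchanged method (1.2) converges strongly whenever $\sum m_n^2=\infty$. Its best residual is $O\big((\sum_{k\le n}m_k^2)^{-1/4}\big)$, with no error bound assumed and no dependence on $K,M,N$. The exponent $1/4$ cannot be increased.
2. For monotone parameters, and more generally for parameters of bounded variation, $\sum m_n^2=\infty$ is also necessary. If only one of the two sequence conditions in (1.3) is dropped, we obtain the exact condition for arbitrary sequences.
3. For (1.1) the threshold is different, namely $\sum t_n=\infty$. This yields a parallel method for $F$ that converges for sequences such as $t_n=1/(n+2)$, for which (1.2) fails already in $\mathbb R^2$.

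The first result refines the usual estimates for hybrid methods. The second rests on explicit finite-dimensional examples, and the third on a comparison of the iterates with Browder's approximating curve [6]. Section 2 contains the known facts that we need, and Section 3 contains the theorems and their proofs.

## 2. Preliminaries

The metric projection is characterized by

$$z=P_Cx\iff z\in C\ \text{ and }\ \langle x-z,z-v\rangle\ge0\quad\forall v\in C.\tag{2.1}$$

It is firmly nonexpansive, and $VI(A,C)=F(P_C(I-\lambda A))$ for $\lambda>0$. If $U$ is nonexpansive, then $I-U$ is monotone and $2$-Lipschitz. If moreover $Uq=q$, expanding $\|Ux-q\|^2\le\|x-q\|^2$ gives

$$\|x-Ux\|^2\le2\langle x-Ux,x-q\rangle.\tag{2.2}$$

Hence, for $t\in[0,1]$,

$$\|(1-t)x+tUx-q\|^2\le\|x-q\|^2-t(1-t)\|x-Ux\|^2.\tag{2.3}$$

An operator $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$, where $\alpha>0$. Bifunctions are required to satisfy, for all $x,y,z\in C$:

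- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([7]). *Let $f$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H$ exactly one point $z=T_r^fx\in C$ satisfies $f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^f$ is firmly nonexpansive, and $F(T_r^f)=EP(f)$.*

**Lemma 2.2** ([8]). *Let $U$ be a nonexpansive self-mapping of a nonempty closed convex set $X\subset H$. Then $F(U)$ is closed and convex, and it is nonempty if $X$ is bounded. If $v_n\in X$, $v_n\rightharpoonup v$ and $v_n-Uv_n\to0$, then $v\in F(U)$.*

The next three lemmas are also standard. We include their short proofs.

**Lemma 2.3.** *Under (A1)–(A4), $\min\{1,r\}\,\|x-T_1^fx\|\le\|x-T_r^fx\|$.*

*Proof.* Put $a=x-T_r^fx$ and $b=x-T_1^fx$. Test the inequality defining each resolvent at the other resolvent, add, and use (A2). This gives $\langle a-b,a-rb\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|a\|-\|b\|)(\|a\|-r\|b\|)\le0$. ∎

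**Lemma 2.4.** *Let $A$ be $\alpha$-inverse strongly monotone, $\beta=\lambda/(2\alpha)\in(0,1]$ and $U=P_C(I-\lambda A)$. Then for $x,y\in C$,*

$$\|Ux-Uy\|^2\le\|x-y\|^2-(1-\beta)\|(x-Ux)-(y-Uy)\|^2.$$

*Proof.* Put $a=\lambda(Ax-Ay)$ and $b=(x-Ux)-(y-Uy)$. Firm nonexpansiveness of $P_C$ gives

$$\|Ux-Uy\|^2\le\|x-y-a\|^2-\|b-a\|^2=\|x-y\|^2-\|b\|^2-2\langle a,x-y\rangle+2\langle a,b\rangle.$$

Now use $2\langle a,x-y\rangle\ge\|a\|^2/\beta$ and $2\langle a,b\rangle\le\|a\|^2/\beta+\beta\|b\|^2$. ∎

**Lemma 2.5** (cf. [4, 9]). *Let $F$ be nonempty, closed and convex. Let $x_{n+1}=P_{C_n\cap Q_n}x_0$, where $Q_n$ is as in (1.1) and each $C_n\supset F$ is closed and convex. Put*

$$p=P_Fx_0,\quad R=\|p-x_0\|,\quad d_n=\|x_{n+1}-x_n\|,\quad\Delta_n=R^2-\|x_n-x_0\|^2.$$

*Then the sequence is well defined, and:*

1. *$F\subset C_n\cap Q_n\subset Q_{n+1}$.*
2. *$\|x_n-p\|^2\le\Delta_n$ and $d_n^2\le\Delta_n-\Delta_{n+1}$. The latter is an equality if $x_{n+1}-x_n\perp x_0-x_n$. In particular, $\sum d_n^2\le R^2$.*
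3. *The following are equivalent: $x_n\to p$; $\Delta_n\to0$; some weak cluster point of $\{x_n\}$ lies in $F$.*

*Proof.* Part 1 follows by induction from $Q_0=H$ and (2.1). For part 2, take $v=p$ and $v=x_{n+1}$ in the identity

$$\|v-x_0\|^2=\|v-x_n\|^2+\|x_n-x_0\|^2+2\langle x_0-x_n,x_n-v\rangle.$$

If $\hat x\in F$ is a weak cluster point, then $R\le\|\hat x-x_0\|\le\lim\|x_n-x_0\|$, so $\Delta_n\to0$. By part 2, $\Delta_n\to0$ implies $x_n\to p\in F$. ∎

The symbols $p,R,d_n,\Delta_n$ keep this meaning below.

## 3. Main results

Fix $\alpha>0$. By a *problem* we mean a choice of $H$, $C$, $x_0\in H$, bifunctions $f_1,\dots,f_K$ satisfying (A1)–(A4), $\alpha$-inverse strongly monotone operators $A_1,\dots,A_M:C\to H$ and nonexpansive mappings $S_1,\dots,S_N:C\to C$, such that $F\ne\emptyset$.

For $\lambda\in(0,2\alpha]$, let $\mathcal U$ be the list of the $K+M+N$ mappings

$$T_1^{f_l},\qquad P_C(I-\lambda A_k)P_C,\qquad S_iP_C.$$

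They are nonexpansive on $H$, and their common fixed point set is $F$. Thus $F$ is closed and convex, and it is the zero set of the residual

$$\operatorname{res}(x)=\max_{U\in\mathcal U}\|x-Ux\|.$$

**Theorem 3.1.** *Let $\lambda\in(0,2\alpha]$, $\alpha_n\in[0,1]$ and $r_n>0$, and define $m_n$ by (1.4). For every problem, the iterates of (1.2) satisfy*

$$\sum_{n=0}^\infty m_n^2\operatorname{res}(x_n)^4\le(21R)^4.\tag{3.1}$$

*Consequently, whenever the sum on the right is positive,*

$$\min_{k\le n}\operatorname{res}(x_k)\le21R\Big(\sum_{k=0}^nm_k^2\Big)^{-1/4}.\tag{3.2}$$

*If $\sum m_n^2=\infty$, then $\{x_n\}$ converges strongly to $P_Fx_0$.*

Under (1.3) we have $\liminf m_n>0$, so this theorem contains Theorem 1.1.

*Proof.* The argument has four steps.

**Step 1.** *The method is well defined.* The set $C_n$ is given by two affine inequalities, so it is closed and convex. For $q\in F$, Lemma 2.1, Lemma 2.4 and (2.3) give, for every $i$,

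$$\|y_n^i-q\|^2+(1-\beta)\|\bar z_n-\bar u_n\|^2+t_n(1-t_n)\|\bar u_n-S_i\bar u_n\|^2\le\|\bar z_n-q\|^2\le\|x_n-q\|^2.\tag{3.3}$$

Hence $F\subset C_n$, and Lemma 2.5 applies. The points $x_n,\bar z_n,\bar u_n,S_i\bar u_n,y_n^i$ all lie within distance $R$ of $p$. Since $x_{n+1}\in C_n$, both $\bar z_n$ and $\bar y_n$ lie within $2d_n$ of $x_n$. By the farthest point rule,

$$\|x_n-z_n^l\|\le2d_n,\qquad\|x_n-y_n^i\|\le2d_n\qquad\text{for all }l,i.\tag{3.4}$$

**Step 2.** *Estimates for the two inner displacements.* Fix $n$ and $i$, drop the index $n$, and put

$$a=\|\bar z-\bar u\|,\qquad b=\|\bar u-S_i\bar u\|,\qquad m'=\min\{t,1-\beta t\}.$$

By (3.3) and (3.4),

$$(1-\beta)a^2+t(1-t)b^2\le\|x-p\|^2-\|y^i-p\|^2\le4Rd.$$

Since $\|\bar u-y^i\|=tb$, we have $|a-tb|\le\|\bar z-y^i\|\le4d$. Also $a+tb\le4R$, so $|a^2-t^2b^2|\le16Rd$. It follows that

$$(1-\beta t)a^2\le(1-\beta)a^2+(1-t)a^2\le(1-\beta)a^2+(1-t)t^2b^2+16Rd\le20Rd,$$

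$$t(1-\beta t)b^2=t(1-t)b^2+(1-\beta)t^2b^2\le t(1-t)b^2+(1-\beta)a^2+16Rd\le20Rd.$$

Because $t+(1-\beta t)\ge1$, we have $t(1-\beta t)\ge m'/2$. Using also $d\le R$, we obtain

$$\sqrt{m'}\,a\le5\sqrt{Rd},\qquad\sqrt{m'}\,b\le7\sqrt{Rd},\qquad\sqrt{m'}\,d\le\sqrt{Rd}.$$

**Step 3.** *Estimates for the residual.* Let $U=P_C(I-\lambda A_k)P_C$. Then $U\bar z=u^k$, so

$$\|x-Ux\|\le\|x-u^k\|+\|\bar z-x\|\le\|x-\bar u\|+2d\le a+4d.$$

For $U=S_iP_C$ we have

$$\|x-Ux\|\le2\|x-\bar u\|+b\le2a+4d+b.$$

In both cases Step 2 gives

$$m'\|x-Ux\|^2\le21^2Rd.\tag{3.5}$$

For the resolvents, Lemma 2.3, (3.4) and $\|x-T_1^{f_l}x\|\le2R$ give

$$\min\{1,r\}\|x-T_1^{f_l}x\|^2\le4Rd.\tag{3.6}$$

Thus $m_n\operatorname{res}(x_n)^2\le21^2Rd_n$. Squaring and summing proves (3.1), and (3.2) follows.

**Step 4.** *Convergence.* If $\sum m_n^2=\infty$, then (3.1) provides a subsequence along which $\operatorname{res}(x_n)\to0$. This subsequence is bounded, and by Lemma 2.2 its weak cluster points belong to $F$. Lemma 2.5 now gives $x_n\to p$. ∎

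To prove converse statements we use the following *coordinate scheme*. Let $H=\mathbb R^D$, with unit vectors $e_j$ and coordinates $x(j)$. Let $x_0=(1,\dots,1)$ and $F=\{0\}$. Split $\{1,\dots,D\}$ into blocks of at least two elements, and attach to each block a sequence of *rates* in $[0,1]$.

At step $n$, select in each block an index $j$ for which $x_n(j)$ is largest. If $a$ is the current rate of the block and $a\,x_n(j)>0$, impose the constraint

$$v(j)\le(1-a)\,x_n(j).$$

Let $C_n$ be the set defined by these constraints, and let $x_{n+1}=P_{C_n\cap Q_n}x_0$. For $D=2$ this is a relaxed relative of the two half-plane example in [14].

**Lemma 3.2.** *The coordinate scheme is well defined, $0\in C_n$, and $x_n\in[0,1]^D$ for all $n$. Moreover:*

1. *If there is one block, with rates $a_n$, then*
$$\|x_n-x_0\|^2\le2\sum_{k<n}a_k^2\qquad\text{and}\qquad\Delta_{n+1}\ge(1-2a_n^2)\Delta_n.$$
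2. *Let $D=4$, with blocks $\{1,2\}$ and $\{3,4\}$ and rates $a_n<1$ and $b_n$. Suppose that both rate sequences have bounded variation and tend to $0$, and that $\sum\min\{a_n,b_n\}^2<\infty$. Then $x_n\not\to0$.*

*Proof.* Suppose inductively that $x_n\in[0,1]^D$ and $0\in Q_n$. Then $0\in C_n$, so $x_{n+1}$ exists and $0\in Q_{n+1}$. Put $c=x_0-x_n\ge0$, and let $J$ be the set of constrained indices. The Karush–Kuhn–Tucker conditions for the projection onto the polyhedron $C_n\cap Q_n$ read

$$x_0-x_{n+1}=(1-\nu)c+\sum_{j\in J}\pi_je_j,\qquad\nu\le1,\quad\pi_j\ge0,$$

with complementary slackness. If $c=0$ we take $\nu=1$.

If $\nu<1$, the constraint $Q_n$ is active. Then $\|c\|^2=\langle c,x_0-x_{n+1}\rangle\ge(1-\nu)\|c\|^2$, so $\nu\ge0$. Thus $\nu\in[0,1]$ in all cases. For $j\in J$, the equality $\pi_j=0$ would give $x_{n+1}(j)\ge x_n(j)$, which violates the constraint. Hence that constraint is active, and

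$$x_{n+1}(j)=(1-a)x_n(j)\quad(j\in J),\qquad x_{n+1}(i)=x_n(i)+\nu c(i)\quad(i\notin J),\tag{3.7}$$

where $a$ is the rate of the block containing $j$. In particular, $x_{n+1}\in[0,1]^D$.

*Part 1.* Let $j$ be the selected index, put $\xi=a_nx_n(j)$, and take $i\ne j$. Then $0\le c(j)\le c(i)$. With the convention $0/0=0$, the point

$$v=x_n-\xi e_j+\xi\,\frac{c(j)}{c(i)}\,e_i$$

lies in $C_n$ and satisfies $v-x_n\perp c$. Hence $v\in Q_n$, and

$$\|x_{n+1}-x_0\|^2\le\|v-x_0\|^2\le\|x_n-x_0\|^2+2\xi^2.$$

Both claims follow, since $x_n(j)^2\le\min\{1,\Delta_n\}$.

*Part 2.* Suppose that $x_n\to0$. By (3.7) and $a_n<1$ we have $x_n(1)>0$, so $\Delta_n>0$ for every $n$. Let $\xi_n\ge\eta_n$ be the two numbers

$$a_n\max\{x_n(1),x_n(2)\},\qquad b_n\max\{x_n(3),x_n(4)\},$$

arranged in decreasing order.

For all large $n$ we have $a_n,b_n\le1/96$, and also $c(i)^2\ge3/4$ and $x_{n+1}(i)<1$ for every $i$. By (3.7), the last property forces $\nu<1$. Hence $x_{n+1}-x_n\perp c$, which gives $\nu\sum_{i\notin J}c(i)^2\le\xi_n+\eta_n$. At least two indices lie outside $J$, so

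$$\nu\le\tfrac23(\xi_n+\eta_n).$$

Each coordinate therefore changes by at most $\frac43\xi_n$, and

$$\Delta_n-\Delta_{n+1}=d_n^2\le8\xi_n^2.\tag{3.8}$$

Define

$$V_n=a_n\big(x_n(1)^2+x_n(2)^2\big)+b_n\big(x_n(3)^2+x_n(4)^2\big),\qquad\omega_n=|a_{n+1}-a_n|+|b_{n+1}-b_n|.$$

Consider a block with rate $a$, and let $\zeta\in\{\xi_n,\eta_n\}$ be its associated number. By (3.7), the sum of $a\,x_n(i)\big(x_{n+1}(i)-x_n(i)\big)$ over this block is at most $-\zeta^2+\nu\zeta$. Consequently,

$$
\begin{aligned}
V_{n+1}-V_n&\le-2(\xi_n^2+\eta_n^2)+\tfrac43(\xi_n+\eta_n)^2+\tfrac1{96}d_n^2+\omega_n\|x_{n+1}\|^2\\
&\le-\tfrac14\xi_n^2+6\eta_n^2+\omega_n\|x_{n+1}\|^2.
\end{aligned}
$$

Here we used (3.8) and $\frac83\xi\eta\le\frac13\xi^2+\frac{16}3\eta^2$.

For $k\ge n$ we have $\eta_k\le\min\{a_k,b_k\}\|x_k\|$ and $\|x_k\|^2\le\Delta_n$. Summing over $k\ge n$, and using $V_k\ge0$ and $\Delta_k\to0$, we get

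$$\Delta_n\le8\sum_{k\ge n}\xi_k^2\le32\,\Delta_n\Big[\max\{a_n,b_n\}+\sum_{k\ge n}\big(6\min\{a_k,b_k\}^2+\omega_k\big)\Big].$$

The bracket tends to $0$ as $n\to\infty$. This contradicts $\Delta_n>0$. ∎

Call the parameters $(\lambda,\{\alpha_n\},\{r_n\})$ *admissible* if, for every problem, the iterates of (1.2) are defined and converge strongly to $P_Fx_0$.

**Theorem 3.3.** *Let $\lambda>0$, $\alpha_n\in[0,1]$ and $r_n>0$.*

1. *If the parameters are admissible, then $\lambda\le2\alpha$ and*
$$\sum r_n^2=\sum t_n^2=\sum(1-\beta t_n)^2=\infty.$$
2. *Suppose that $\{\alpha_n\}$ and $\{r_n/(1+r_n)\}$ have bounded variation, as is the case when $\{\alpha_n\}$ and $\{r_n\}$ are monotone. Then the parameters are admissible if and only if*
$$\lambda\le2\alpha\qquad\text{and}\qquad\sum m_n^2=\infty.$$

*Proof.* We proceed in three steps.

**Step 1.** *The coordinate scheme is an instance of (1.2).* Take $C=H=\mathbb R^D$ and put $E_jx=x(j)e_j$. To a block $B$ we assign data of one of three types. Their effect is described for points with nonnegative coordinates.

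- *Type I.* Take $f_j(x,y)=x(j)\big(y(j)-x(j)\big)$ for $j\in B$. Then $T_r^{f_j}=I-\frac r{1+r}E_j$. The rate is $r_n/(2+2r_n)$.
- *Type II.* Take $A_1=0$ and $S_j=I-E_j$ for $j\in B$. Then $y_n^j=\bar z_n-t_nE_j\bar z_n$. The rate is $t_n/2$.
- *Type III, for $\lambda=2\alpha$.* Take $A_j=E_j/\alpha$ for $j\in B$, and let $S_1$ replace the coordinates in $B$ by their absolute values. Then $u_n^j=\bar z_n-2E_j\bar z_n$, and $\bar y_n=\bar z_n-2\alpha_nE_j\bar z_n$ for the selected $j$. The rate is $\alpha_n$.

We use either one block, or a block of type I together with a block of type II or III. Any family that has not been prescribed is trivial: $f_1=0$, $A_1=0$ or $S_1=I$. In each case we obtain a problem with $F=\{0\}$.

The passage from $x_n$ to $\bar z_n$ changes at most one coordinate. The passage from $\bar z_n$ to $\bar y_n$ changes at most one coordinate, in a different block. Whenever a change occurs, the farthest point rule selects a largest coordinate of the block. Finally, if $w'=w-2aE_jw$ with $a\,w(j)>0$, then

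$$\|v-w'\|\le\|v-w\|\iff v(j)\le(1-a)w(j).$$

By induction, (1.2) started at $(1,\dots,1)$ is the coordinate scheme with the stated rates.

**Step 2.** *Proof of part 1.* If $\lambda>2\alpha$, take $C=H=\mathbb R$, $A_1=I/\alpha$, $f_1=0$, $S_1=I$ and $x_0=1$. Then $x_1=1-\beta<0$. Since $|x_n-x_0|$ is nondecreasing for as long as the iterates exist, they cannot tend to $0$.

Now let $\lambda\le2\alpha$. If $\sum r_n^2<\infty$ or $\sum t_n^2<\infty$, take $D=2$ and one block of type I or II, respectively. The rates satisfy $a_n\le1/2$ and $\sum a_n^2<\infty$. Lemma 3.2 gives $\Delta_n\ge2\prod_{k=0}^\infty(1-2a_k^2)>0$, so $x_n\not\to0$.

If $\sum(1-\beta t_n)^2<\infty$, then $\beta=1$ and $\sum\alpha_n^2<\infty$. Take one block of type III with $D\ge2$ and $D>2\sum\alpha_n^2$. Lemma 3.2 gives $\sup_n\|x_n-x_0\|^2<D=R^2$, so again $x_n\not\to0$.

**Step 3.** *Proof of part 2.* Sufficiency is Theorem 3.1. For necessity, let $\lambda\le2\alpha$ and $\sum m_n^2<\infty$. The sequences $r_n$, $t_n$ and $1-\beta t_n$ have limits in $[0,\infty]$, and at least one of these limits is $0$. The last two cannot both vanish, because $t_n+(1-\beta t_n)\ge1$.

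If exactly one limit is $0$, the corresponding sequence eventually equals $m_n$. By part 1 the parameters are not admissible.

Otherwise $r_n\to0$, and either $t_n\to0$, or $\beta=1$ and $\alpha_n\to0$. Take $D=4$, a first block of type I, and a second block of type II or III, respectively. The rates have bounded variation and tend to $0$, and $\min\{a_n,b_n\}\le m_n$ for large $n$. By Lemma 3.2, $x_n\not\to0$. ∎

By Lemma 2.5, the iterates in the examples with $\lambda\le2\alpha$ do not even have a cluster point in $F$. Theorem 3.1 and part 1 of Theorem 3.3 immediately give the following characterizations, which need no regularity of the sequences.

**Corollary 3.4.**

1. *If $0<\lambda<2\alpha$ and $\inf r_n>0$, the parameters are admissible if and only if $\sum(1-\alpha_n)^2=\infty$.*
2. *If $0<\lambda<2\alpha$ and $\limsup\alpha_n<1$, they are admissible if and only if $\sum r_n^2=\infty$.*
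3. *If $\lambda=2\alpha$, $\inf r_n>0$ and $\limsup\alpha_n<1$, they are admissible if and only if $\sum\alpha_n^2=\infty$.*

Some regularity is needed in part 2 of Theorem 3.3. Let $\lambda<2\alpha$, and take $(\alpha_n,r_n)=(0,2^{-n})$ for even $n$ and $(\alpha_n,r_n)=(1,1)$ for odd $n$. Then $\sum m_n^2<\infty$. However, (3.5) at even indices, (3.6) at odd indices and $d_n\to0$ give $\operatorname{res}(x_{2n})\to0$, so these parameters are admissible. We do not characterize admissibility for all such irregular sequences.

Next we show that the order in (3.2) is the true worst-case order of the method.

**Corollary 3.5.** *Let $\lambda=\alpha$, $\alpha_k=0$ and $r_k=1$, so that $m_k=1/2$ for all $k$. For every $n\ge1$ there is a problem in $\mathbb R^3$ with $R>0$ for which*

$$\min_{k\le n}\operatorname{res}(x_k)\ge\frac{R}{2\sqrt2}\,n^{-1/4}.$$

*Proof.* Put $\varepsilon=n^{-1/4}$ and $v_j=\varepsilon e_j+\sqrt{1-\varepsilon^2}\,e_3$ for $j=1,2$. Take $C=\mathbb R^3$, $f_1=0$, $A_jx=\alpha^{-1}\langle x,v_j\rangle v_j$, $S_1=I-E_3$ and $x_0=(1,1,0)$. Then $F=\{0\}$ and $R=\sqrt2$.

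If $x(3)=0$, then

$$\|\lambda A_jx\|=\varepsilon|x(j)|,\qquad S_1(x-\lambda A_jx)=x-\varepsilon^2E_jx.$$

So the iterates stay in the plane $x(3)=0$ and follow the one-block coordinate scheme with rate $\varepsilon^2/2$. By Lemma 3.2, $\|x_k-x_0\|^2\le k\varepsilon^4/2\le1/2$ for $k\le n$. Hence $x_k(1)\ge1/2$ or $x_k(2)\ge1/2$, and $\operatorname{res}(x_k)\ge\varepsilon/2$. ∎

The examples above use the freedom of the farthest point rule to switch between mappings. With a single mapping the threshold changes.

**Theorem 3.6.** *Let $X\subset H$ be closed and convex, and let $T:X\to X$ be nonexpansive with $F(T)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.1) with $\alpha_n\in[0,1]$.*

1. *If $\sum(1-\alpha_n)=\infty$, then $\{x_n\}$ converges strongly to $P_{F(T)}x_0$.*
2. *If $\sum(1-\alpha_n)<\infty$, all $\alpha_n$ are positive and $x_0\notin F(T)$, then no weak cluster point of $\{x_n\}$ belongs to $F(T)$.*

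*Proof.* After a translation, $x_0=0\in X$. By (2.3), Lemma 2.5 applies with $F=F(T)$. Put $G=I-T$ and $g_n=Gx_n$, and define

$$c_n=\tfrac12t_n\|g_n\|^2,\qquad\ell_n(v)=\langle g_n,x_n-v\rangle,\qquad h_n(v)=\langle x_n,v-x_n\rangle.$$

The functions $\ell_n$ and $h_n$ are affine, and $Q_n=\{h_n\ge0\}$. If $t_n>0$, then $C_n=\{v\in X:\ell_n(v)\ge c_n\}$. If $t_n=0$, then $C_n=X$ and $x_{n+1}=x_n$. The argument has five steps.

**Step 1.** *Proof of part 2.* We have $h_n(p)\ge0$, and $\ell_n(p)\ge\|g_n\|^2/2$ by (2.2). Therefore

$$w\in X,\quad h_n(w)\ge0,\quad\ell_n(w)\ge0\quad\Longrightarrow\quad(1-t_n)w+t_np\in C_n\cap Q_n.\tag{3.9}$$

Taking $w=x_n$ gives $\|x_{n+1}\|^2\le\alpha_n\|x_n\|^2+t_nR^2$, that is, $\Delta_{n+1}\ge\alpha_n\Delta_n$. Under the hypotheses of part 2, $\Delta_n\ge R^2\prod_{k=0}^\infty\alpha_k>0$. Lemma 2.5 gives the claim.

For part 1, we delete the steps with $t_n=0$ and assume that all $t_n$ are positive. We suppose that $x_n\not\to p$ and show that $\sum t_n<\infty$.

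**Step 2.** *Comparison points on Browder's curve.* By Lemma 2.5, $\varrho:=\lim\|x_n\|<R$. The weakly compact set $\{x\in X:\|x\|\le\varrho\}$ contains no fixed point of $T$. By Lemma 2.2, there is $\varepsilon>0$ such that $\|Gx\|\ge\varepsilon$ on this set. In particular,

$$c_n\ge\tfrac12\varepsilon^2t_n>0.\tag{3.10}$$

Thus $x_0\notin C_0$, and $0<\|x_1\|\le\|x_n\|\le\varrho$ for $n\ge1$. From now on, $n\ge1$.

Let $B_n$ be the closed ball with centre $0$ and radius $\|x_n\|$. Since $0\in X$, the nonexpansive mapping $P_{B_n}T$ sends $X\cap B_n$ into itself. It therefore has a fixed point $z_n$. As $Tz_n\ne z_n$, the point $Tz_n$ lies outside $B_n$. Hence

$$\|z_n\|=\|x_n\|,\qquad Gz_n=-\mu_nz_n\quad\text{for some }\mu_n>0.$$

From $\varepsilon\le\|Gz_n\|\le2\|z_n-p\|\le4R$ we obtain

$$\mu_*:=\varepsilon/R\le\mu_n\le\mu^*:=4R/\|x_1\|.$$

The inequality $\langle Gz_{n+1}-Gz_n,z_{n+1}-z_n\rangle\ge0$ can be rewritten as

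$$(\mu_n+\mu_{n+1})\|z_{n+1}-z_n\|^2\le(\mu_n-\mu_{n+1})\big(\|z_{n+1}\|^2-\|z_n\|^2\big).$$

The last factor lies between $0$ and $2R\|z_{n+1}-z_n\|$. If $z_{n+1}\ne z_n$, it follows that

$$\|z_{n+1}-z_n\|\le R(\mu_n-\mu_{n+1})/\mu_*.$$

If $z_{n+1}=z_n$, then $\mu_{n+1}=\mu_n$ and the same inequality holds. Hence

$$\sum_{n\ge1}\|z_{n+1}-z_n\|<\infty.\tag{3.11}$$

**Step 3.** *The point where the segment $[z_n,p]$ enters $Q_n$.* Put $\delta_n=\|x_n-z_n\|\le2R$. Since $\|z_n\|=\|x_n\|$ and $G$ is monotone,

$$h_n(z_n)=-\tfrac12\delta_n^2,\qquad\ell_n(z_n)\ge\mu_n\langle z_n,z_n-x_n\rangle=\tfrac12\mu_n\delta_n^2.$$

Let

$$\tau_n=\langle x_n,p-z_n\rangle=h_n(p)+\tfrac12\delta_n^2.$$

Applying (2.2) at $z_n$ gives $\langle z_n,p-z_n\rangle\ge\varepsilon^2/(2\mu^*)$. Consequently,

$$\max\Big\{\frac{\delta_n^2}2,\ \frac{\varepsilon^2}{2\mu^*}-2R\delta_n\Big\}\le\tau_n\le2R^2.$$

In particular, $\inf_n\tau_n>0$. Define

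$$\gamma_n=\frac{\delta_n^2}{2\tau_n}\in[0,1],\qquad w_n=(1-\gamma_n)z_n+\gamma_np\in X,\qquad q_n=\ell_n(w_n).$$

Then $h_n(w_n)=0$. Since $\ell_n(p)\ge\varepsilon^2/2$, we also have

$$q_n\ge\kappa\delta_n^2,\qquad\text{where }\kappa=\min\{\mu_*/2,\ \varepsilon^2/(8R^2)\}.\tag{3.12}$$

Furthermore,

$$w_n-w_{n+1}=(\gamma_n-\gamma_{n+1})(p-z_{n+1})+(1-\gamma_n)(z_n-z_{n+1}).$$

Because $h_{n+1}(w_{n+1})=0$, this gives

$$h_{n+1}(w_n)=\langle x_{n+1},w_n-w_{n+1}\rangle\le\tau_{n+1}(\gamma_n-\gamma_{n+1})+R\|z_{n+1}-z_n\|.\tag{3.13}$$

**Step 4.** *A lower bound for $h_{n+1}(w_n)$.* Put $s_n=x_{n+1}-x_n$ and

$$\sigma_n=\langle x_{n+1},s_n\rangle=d_n^2+\langle x_n,s_n\rangle.$$

Since $x_{n+1}\in Q_n$, both summands are nonnegative. Hence $\sigma_n\le\|x_{n+1}\|^2-\|x_n\|^2$, and $\sum\sigma_n<\infty$. We claim that there are positive constants $L,L'$ such that

$$c_n\le L\,h_{n+1}(w_n)+L'\sigma_n\qquad(n\ge1).\tag{3.14}$$

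Since $Gz_n+\mu_nz_n=0$, we have $\|g_n+\mu_nx_n\|\le(2+\mu^*)\delta_n$. Put $L=(2+\mu^*)^2/\kappa$. From $x_{n+1}\in C_n$ and (3.12),

$$c_n\le-\langle g_n+\mu_nx_n,s_n\rangle+\mu_n\langle x_n,s_n\rangle\le\sqrt{Lq_n\sigma_n}+\mu^*\sigma_n.$$

The square root is at most $\frac12c_n+\frac12Lq_n\sigma_n/c_n$, so

$$c_n\le L\sigma_n\frac{q_n}{c_n}+2\mu^*\sigma_n.\tag{3.15}$$

Suppose first that $q_n\ge c_n$, and put $\theta=c_n/q_n\in(0,1]$. The point $v=(1-\theta)x_n+\theta w_n\in X$ satisfies $h_n(v)=0$ and $\ell_n(v)=c_n$. Thus $v\in C_n\cap Q_n\subset Q_{n+1}$, which means

$$0\le h_{n+1}(v)=-(1-\theta)\sigma_n+\theta\,h_{n+1}(w_n).$$

Hence $\sigma_nq_n/c_n\le h_{n+1}(w_n)+\sigma_n$, and (3.15) gives

$$c_n\le L\,h_{n+1}(w_n)+(L+2\mu^*)\sigma_n.$$

Suppose next that $q_n<c_n$. Then (3.15) gives $c_n\le(L+2\mu^*)\sigma_n$. By (3.9), the point $w_n+t_n(p-w_n)$ belongs to $C_n\cap Q_n\subset Q_{n+1}$. Together with (3.10), this yields

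$$0\le h_{n+1}(w_n)+2R^2t_n\le h_{n+1}(w_n)+4R^2\varepsilon^{-2}c_n.$$

Multiplying by $L$ and adding $c_n$, we obtain $c_n\le L\,h_{n+1}(w_n)+(1+4LR^2\varepsilon^{-2})c_n$.

So (3.14) holds in both cases with $L'=(1+4LR^2\varepsilon^{-2})(L+2\mu^*)$.

**Step 5.** *Conclusion.* Combining (3.10), (3.13) and (3.14), we get

$$\frac{\varepsilon^2t_n}{4R^2}\le\frac{c_n}{\tau_{n+1}}\le L(\gamma_n-\gamma_{n+1})+\frac{LR\|z_{n+1}-z_n\|+L'\sigma_n}{\inf_k\tau_k}.$$

The first term on the right telescopes, and $\gamma_n\in[0,1]$. The second is summable by (3.11) and Step 4. Hence $\sum t_n<\infty$, which proves part 1. ∎

Theorem 3.6 suggests replacing the farthest point rule by an average.

**Algorithm 3.7.** Choose $x_0\in H$, $\lambda\in(0,2\alpha]$ and $\{\alpha_n\}\subset[0,1]$. Given $x_n$:

**Step 1.** Compute the $K+M+N$ points $Ux_n$, $U\in\mathcal U$, simultaneously.

**Step 2.** Form
$$y_n=\alpha_nx_n+\frac{1-\alpha_n}{K+M+N}\sum_{U\in\mathcal U}Ux_n.$$

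**Step 3.** Let $x_{n+1}$ be the projection of $x_0$ onto $\{v\in H:\|v-y_n\|\le\|v-x_n\|\}\cap Q_n$.

Step 3 involves at most two half-spaces, so it has a closed form [9, 16].

**Corollary 3.8.** *For every problem, the iterates of Algorithm 3.7 converge strongly to $P_Fx_0$ if $\sum(1-\alpha_n)=\infty$. If all $\alpha_n$ are positive, this condition is also necessary for each individual problem with $x_0\notin F$.*

*Proof.* The average $T$ of the mappings in $\mathcal U$ is nonexpansive on $H$, and $F\subset F(T)$. If $Tx=x$ and $q\in F$, then (2.2) gives

$$\sum_{U\in\mathcal U}\|x-Ux\|^2\le2(K+M+N)\langle x-Tx,x-q\rangle=0.$$

Thus $F(T)=F$, and Theorem 3.6 applies with $X=H$. ∎
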